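\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\Lexc{L_{\mathrm{exc}}}
\def\Lall{L_{\mathrm{all}}}

\begin{document}
\title{Optimal sequential memory lifetime of nonlinear neurons\\ with and without inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedforward chain of $N$ noisy, saturating, excitatory neurons can buffer an input sequence for a time of order $N/\log N$. In this work, I prove that no excitatory network does better, whatever its recurrent connections, thresholds and readout. An extensive memory lifetime for arbitrary sequences therefore requires inhibition, and one inhibitory neuron is enough. More generally, I determine the optimal lifetime up to constant factors as a joint function of network size and signal gain, both for excitatory networks and for networks with synapses of either sign. The chain is an optimal excitatory network throughout. At unit gain, where the semi-linear approximation predicts $\sqrt N$, the optimum over all architectures is $N^{1/3}$. This law holds in a window of gains of width $N^{-1/3}$, and inhibition improves the scaling only above that window. The upper bounds follow from an inequality that measures how easily noise can merge two trajectories of an arbitrary network.
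\end{abstract}

\section{Introduction}

A network can hold its recent input in ongoing activity even when its neurons have no memory of their own. The theory of such sequential memory asks how long a sequence $N$ noisy neurons can hold, and which architecture holds it longest. Linear networks can have a lifetime proportional to $N$, called extensive \citep{White2004,Ganguli2008}. When activity is confined to the linear range of a saturating response, \citet{Ganguli2008} obtained a bound of order $\sqrt N$. \citet{Toyoizumi2012} showed that a homogeneous feedforward chain with gain above one corrects its own errors and reaches $N/\log N$. He also estimated a lifetime of order $\sqrt N$ for a chain tuned to unit gain, treating its response as linear.

These results leave open whether the logarithm belongs to the chain or to the neurons. For layered networks it is unavoidable, because a bit that must cross $L$ noisy layers needs layers of width of order $\log L$ \citep{Makur2020,Zhou2021}. That argument does not apply to a recurrent network, in which every neuron can take part in storing every bit. Indeed, noisy logic gates can maintain a stored word with constant redundancy \citep{Taylor1968,Kuznetsov1973}. Those circuits use negation, however, whereas all synapses in the chain are excitatory.

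I show here that the sign of the synapses decides the matter. The main result is a formula for the optimal lifetime, with and without inhibition, that is uniform in the gain $g$. For fixed $g>1$ the optimum is of order $N/\log N$ among all excitatory networks, and of order $N$ as soon as one neuron is inhibitory. At $g=1$ it is of order $N^{1/3}$ in both classes. The principal contribution is the pair of upper bounds, which hold for every architecture and every decoder. The constructions that match them use classical ideas from fault-tolerant computation, adapted so that nothing is lost near unit gain.

\section{Result}

We consider the firing-rate model of \citet{Toyoizumi2012} with arbitrary connectivity. The activity $r(t)\in[-1,1]^N$ is driven by binary inputs $s_t=\pm1$ according to
\begin{equation}\label{eq:model}
r_i(t)=\phi\Big(\sum_j w_{ij}r_j(t-1)+v_is_t+b_i+\sigma\xi_i(t)\Big),
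\qquad \sum_j|w_{ij}|\le1,
\end{equation}
where $\sigma>0$ and the $\xi_i(t)$ are independent standard Gaussians. The constraint on $W=(w_{ij})$ is the normalization of the chain. Some such constraint is needed, since large weights would make the noise negligible, and any other fixed bound can be absorbed into $\phi$ and $\sigma$. The input weights $v_i$ and biases $b_i$ are unrestricted. A network is \emph{excitatory} if all $w_{ij}\ge0$ and all $v_i\ge0$.

The nonlinearity $\phi$ is odd, nondecreasing, bounded by $1$, and concave on $(0,\infty)$. Examples are $\tanh(\beta x)$, the sign function, and a linear function with hard bounds. We write
\[
\mu(x)=\E\,\phi(x+\sigma\xi),\qquad g=\mu'(0),\qquad \eps=g-1,
\]
and assume $g\ge1/2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\sigma$ and may change from line to line, and $\asymp$ means equality up to such constants. In particular, $\phi$ and $g$ may vary with $N$.

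A network, with an initial state of our choice, \emph{achieves lifetime} $L$ if there are decoders $D_1,\dots,D_L$, possibly randomized, such that
\begin{equation}\label{eq:criterion}
\P\big(D_k(r(L))=s_k\big)\ge0.9
\quad\text{for every } s\in\{\pm1\}^L \text{ and every } k\le L.
\end{equation}
Let $\Lall$ be the largest lifetime achieved with at most $N$ neurons, and $\Lexc$ the largest achieved by an excitatory network.

\begin{theorem}\label{thm:main}
For all $N\ge C$, the optimal lifetimes have the following orders, in the sense of $\asymp$:
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{c|c|c}
 & \Lexc & \Lall\\ \hline
\eps\le-N^{-1/3} & \dfrac{\log(1+|\eps|^3N)}{|\eps|} & \dfrac{\log(1+|\eps|^3N)}{|\eps|}\\
|\eps|\le N^{-1/3} & N^{1/3} & N^{1/3}\\
\eps\ge N^{-1/3} & \dfrac{\eps^2N}{\log(1+\eps^3N)} & \eps^2N
\end{array}
\]
In every row, the order of $\Lexc$ is attained by a homogeneous feedforward chain.
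\end{theorem}

\begin{theorem}\label{thm:one}
Fix $\phi$ with $g>1$. For large $N$, a lifetime of at least $c_\phi N$ is achieved by a network whose only negative synapses are the outgoing synapses of one neuron. Here $c_\phi>0$ depends only on $\phi$ and $\sigma$.
\end{theorem}

Sections \ref{sec:erase}--\ref{sec:exc} prove the upper bounds, and Sections \ref{sec:chain} and \ref{sec:inh} give the constructions. Section \ref{sec:rate} treats random input.

\subsection{Evaluating how noise and saturation erase a difference in activity}
\label{sec:erase}

We first show that noise makes the mean response curved, even where $\phi$ is linear.

\begin{lemma}\label{lem:shape}
The function $\mu$ is odd, increasing, and concave on $[0,\infty)$, and $g\le C$. There are $\kappa\in(0,1)$ and $K$, depending only on $\sigma$, such that for $0<x\le y\le1$,
\begin{gather}
\frac{\mu(x)}x-\frac{\mu(y)}y\ge\kappa g(y^2-x^2),\label{eq:ratio}\\
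gx(1+Kx^2)^{-1/2}\le\mu(x)\le gx(1-\kappa x^2).\label{eq:shape}
\end{gather}
\end{lemma}

\begin{proof}
Let $\gamma$ be the density of $\sigma\xi$. By concavity, $\phi=\int\phi_q\,d\nu(q)$ for a measure $\nu$ on $[0,\infty)$ of mass at most $1$, where $\phi_q(x)=\mathrm{sgn}(x)\min(|x|/q,1)$ and $\phi_0=\mathrm{sgn}$. The gain of $\phi_q$ is at most $\min(1/q,2\gamma(0))$. Hence $g\le2\gamma(0)$, and $g\ge1/2$ forces $\nu([0,4])\ge1/(8\gamma(0))$. For $x\ge0$, the mean response of $\phi_q$ satisfies
\[
-\mu_q''(x)=\frac{\gamma(x-q)-\gamma(x+q)}q\ge\frac{2x}{\sigma^2}\,\gamma(x)\,e^{-q^2/2\sigma^2},
\]
with the limiting value at $q=0$. Thus $\mu$ is concave on $[0,\infty)$, and $\mu''(x)\le-6\kappa gx$ on $[0,1]$ for a suitable $\kappa$. Since $(\mu(x)/x)'=x^{-2}\int_0^xy\mu''(y)\,dy$, Eq.~\ref{eq:ratio} follows. Letting $x\to0$ there gives the upper bound in Eq.~\ref{eq:shape}.

For the lower bound, the symmetry of $d\phi$ gives
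\[
\mu'(x)=e^{-x^2/2\sigma^2}\int\gamma(y)\cosh(xy/\sigma^2)\,d\phi(y)\ge ge^{-x^2/2\sigma^2}.
\]
Now use $\mu(x)\ge x\mu'(x)$ and $e^{x^2/\sigma^2}\le1+Kx^2$, with $K=e^{1/\sigma^2}-1$.
\end{proof}

Put $\psi(y)=2\mu(y/2)$. Because $\phi$ is monotone and $\mu'$ decreases away from zero, we have for every $h$ and every $|y|\le2$
\begin{equation}\label{eq:psi}
\E|\phi(h+y+\sigma\xi)-\phi(h+\sigma\xi)|=|\mu(h+y)-\mu(h)|\le\psi(|y|)\le g|y|\Big(1-\frac{\kappa y^2}4\Big).
\end{equation}
This limits the joint effect of all old inputs on any one neuron.

\begin{lemma}\label{lem:amp}
Let two copies of a network start from arbitrary, possibly random, states and then receive the same input and the same fresh noise. For integers $t\ge\tau\ge1$,
\[
\delta_t:=\max_i\E|r_i(t)-r_i'(t)|\le C\tau^{-1/2}g^{\tau/2}.
\]
\end{lemma}

\begin{proof}
The function $\psi$ is increasing and concave on $[0,2]$. Eq.~\ref{eq:psi}, Jensen's inequality and the constraint on $W$ give
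$\delta_{t+1}\le\psi(\delta_t)\le g\delta_t(1+\kappa\delta_t^2/2)^{-1/2}$.
Therefore $\delta_{t+1}^{-2}\ge g^{-2}(\delta_t^{-2}+\kappa/2)$. By iteration and the inequality of arithmetic and geometric means,
$\delta_t^{-2}\ge\frac\kappa2\sum_{j=1}^\tau g^{-2j}\ge\frac\kappa2\tau g^{-\tau-1}$.
\end{proof}

A small difference in each of many neurons can still carry much information, so we need a second estimate. The idea is to merge two trajectories with a weak control current that could be mistaken for noise. This is coupling by change of measure \citep{Arnaudon2006,Altschuler2023}. The difficulty here is that the cost of the current is quadratic, while Eq.~\ref{eq:psi} controls only first moments. We resolve it by steering only the small differences and leaving the large ones to saturation.

Call an integer $\tau\ge1$ \emph{admissible} if $(\tau-1)\eps\le1$. Then $g^t\le C$ for $0\le t\le\tau$. Below, $\KL$ is relative entropy and $\TV$ is total variation distance.

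\begin{lemma}\label{lem:steer}
For every network and every admissible $\tau$, there are weights $\theta_i\ge0$ with
$\sum_i\theta_i\le CN\tau^{-3/2}$
and the following property. If $\Pi$ is the transition kernel for any fixed sequence of $\tau$ inputs, and $(X,X')$ is any coupling of two distributions $\alpha,\beta$ of activity, then
\[
\KL(\alpha\Pi\,\|\,\beta\Pi)\le\sum_i\theta_i\,\E|X_i-X_i'|.
\]
\end{lemma}

\begin{proof}
By joint convexity of $\KL$, it suffices to treat two fixed states $r(0)$ and $r'(0)$. Run both copies with the same noise, and add a current $-u_i(t)$ to the argument of $\phi$ in the second. Put
\[
\Delta(t)=W\big(r'(t-1)-r(t-1)\big),\qquad j_t=\tau-t+1,\qquad
\lambda_t=1-\Big(\frac{j_t-1}{j_t}\Big)^2\le\frac2{j_t},
\]
and choose
\[
u_i(t)=\begin{cases}\lambda_t\Delta_i(t)&\text{if }\kappa\Delta_i(t)^2/4<\lambda_t,\\ 0&\text{otherwise.}\end{cases}
\]
Since $|\Delta_i|\le2$ and $\lambda_\tau=1>\kappa$, the last current cancels the difference exactly, and $r'(\tau)=r(\tau)$.

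In both cases of the definition, Eq.~\ref{eq:psi} and the cutoff give
\[
\psi(|\Delta_i-u_i|)\le g(1-\lambda_t)|\Delta_i|,\qquad
u_i^2\le2\kappa^{-1/2}\lambda_t^{5/2}|\Delta_i|.
\]
With absolute values taken entry by entry, iteration of the first inequality yields
\[
\E|\Delta(t)|\le g^{t-1}(j_t/\tau)^2\,|W|^t\,|r'(0)-r(0)|.
\]
The second inequality then bounds the total cost:
\begin{equation}\label{eq:cost}
\frac1{2\sigma^2}\sum_{t=1}^\tau\E\|u(t)\|_2^2\le\theta^{\top}|r'(0)-r(0)|,
\qquad
\theta^{\top}:=\frac C{\tau^2}\sum_{t=1}^\tau j_t^{-1/2}\,\mathbf1^{\top}|W|^t .
\end{equation}
The rows of $|W|^t$ sum to at most $1$, so $\sum_i\theta_i\le CN\tau^{-3/2}$.

The second copy is the uncontrolled network driven by the noise $\xi'=\xi-u/\sigma$. By induction on $t$, $u(t)$ is a function of $\xi'(1),\dots,\xi'(t-1)$. By the chain rule, the left side of Eq.~\ref{eq:cost} is therefore the relative entropy of the law of $\xi'$ with respect to that of $\xi$. The uncontrolled dynamics started at $r'(0)$ maps these two laws to $\Pi(r(0),\cdot)$ and $\Pi(r'(0),\cdot)$, respectively. The data processing inequality completes the proof.
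\end{proof}

\subsection{No architecture exceeds order $N^{1/3}$ at unit gain.}
\label{sec:all}

Suppose a network achieves lifetime $L$. We may assume $L\ge8$, because every entry in Theorem~\ref{thm:main} is bounded below by a constant. Let the first $m=\lfloor L/2\rfloor$ inputs be independent and unbiased, and set the rest to $-1$. By Fano's inequality, $r(L)$ carries at least $1/3$ nat about each of these bits, and hence at least $m/3$ nats about all of them.

On the other hand, by convexity this mutual information is at most the largest relative entropy between the laws of $r(L)$ under two such inputs. Take an admissible $\tau\le L/4$. At time $L-\tau$, the two inputs have agreed for at least $\tau$ steps. Applying Lemma~\ref{lem:amp} up to that time, and Lemma~\ref{lem:steer} afterwards, we obtain
\begin{equation}\label{eq:all}
L\le CN\tau^{-2}g^{\tau/2}.
\end{equation}

If $g\le1$, choose $\tau=\lfloor L/4\rfloor$. Then $L^3e^{c|\eps|L}\le CN$. This gives $L\le CN^{1/3}$, and also $|\eps|L\le C\log(1+|\eps|^3N)$ when $|\eps|^3N\ge1$. If $g>1$, choose $\tau=\min(\lfloor L/4\rfloor,\lceil1/\eps\rceil)$. Then $L\le C\max(N^{1/3},\eps^2N)$. These are all the upper bounds on $\Lall$ in Theorem~\ref{thm:main}.

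\subsection{Excitatory networks cannot have an extensive memory lifetime.}
\label{sec:exc}

Let us begin with the idea, at a fixed gain above one. In an excitatory network, changing one input from $-1$ to $+1$ can only raise activity. If the total rise is $A$, noise erases it with probability at least about $e^{-CA}$ per step. To survive $L$ steps, the rise must be of order $\log L$. Now switch the inputs on one after another. The rises cannot cancel, and total activity has a range of only $2N$. Hence $L\log L$ is at most of order $N$.

To make this rigorous, fix an excitatory network, an admissible $\tau$ with its weights $\theta$, and times $t_j=t_0+j\tau$ with $t_J\le L$. Define the weighted mean activity under input $s$ by
\begin{equation}\label{eq:Phi}
\Phi(s)=\frac1J\sum_{j=0}^{J-1}\sum_i\theta_i\,\E_s\,r_i(t_j).
\end{equation}
If $s\le s'$ in every coordinate, copies driven by the same noise satisfy $r(t)\le r'(t)$. In particular, $\Phi$ is nondecreasing.

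\begin{lemma}\label{lem:price}
Suppose that $s\le s'$ agree after time $t_0$, and that the resulting laws of $r(L)$ are at total variation distance at least $1/2$. Then
\[
\Phi(s')-\Phi(s)\ge\tfrac12\log(J/2).
\]
\end{lemma}

\begin{proof}
Let $P_j$ and $P_j'$ be the laws at time $t_j$, and put
\[
V_j=\TV(P_j,P_j'),\qquad A_j=\sum_i\theta_i\big(\E_{s'}r_i(t_j)-\E_sr_i(t_j)\big).
\]
Total variation cannot increase after $t_0$, so $V_j\ge1/2$ for $j\le J$. Remove the common part of the two laws by writing
\[
P_j=P_j\wedge P_j'+V_j\alpha,\qquad P_j'=P_j\wedge P_j'+V_j\beta,
\]
where $\alpha$ and $\beta$ are probability measures. Every bounded increasing function has at least as large a mean under $P_j'$ as under $P_j$, and hence under $\beta$ as under $\alpha$. By the theorem of \citet{Strassen1965}, there is then a coupling of $\alpha$ and $\beta$ with $X\le X'$. For this coupling the absolute values in Lemma~\ref{lem:steer} can be dropped. If $\Pi$ is the common kernel from $t_j$ to $t_{j+1}$, we get
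\[
\KL(\alpha\Pi\,\|\,\beta\Pi)\le\sum_i\theta_i\,\E(X_i'-X_i)=A_j/V_j\le2A_j.
\]
The inequality $\TV\le1-\frac12e^{-\KL}$ of \citet{Bretagnolle1979} now gives
\[
V_{j+1}=V_j\,\TV(\alpha\Pi,\beta\Pi)\le V_j\big(1-\tfrac12e^{-2A_j}\big).
\]
Since $V_J\ge1/2$, it follows that $\sum_{j<J}e^{-2A_j}\le2\log2<2$. By Jensen's inequality, the mean of the $A_j$ is at least $\frac12\log(J/2)$.
\end{proof}

Suppose now that $\eps^3N\ge1$ and that the network achieves lifetime $L$. Take $\tau=\lceil1/\eps\rceil\asymp1/\eps$. If $L<16\tau$, the desired bound holds because $z/\log(1+z)\ge1$ for $z>0$. Otherwise put
\[
m=\lfloor L/2\rfloor,\qquad t_0=m+\tau,\qquad J=\lfloor L/4\tau\rfloor\ge4.
\]
For $0\le k\le m$, let $s^{(k)}$ equal $+1$ in its first $k$ entries and $-1$ elsewhere. The decoder $D_k$ distinguishes $s^{(k-1)}$ from $s^{(k)}$, so their final laws are at distance at least $0.8$. We sum Lemma~\ref{lem:price} over $k$ and apply Lemma~\ref{lem:amp} to the two ends of the telescoping sum:
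\[
\frac m2\log\frac J2\le\Phi(s^{(m)})-\Phi(s^{(0)})\le C\tau^{-1/2}\sum_i\theta_i\le\frac{CN}{\tau^2}.
\]
Thus $(L/\tau)\log(L/\tau)\le C\eps^3N$, and
\begin{equation}\label{eq:exc}
\Lexc\le\frac{C\eps^2N}{\log(1+\eps^3N)}.
\end{equation}
Since $\Lexc\le\Lall$, all upper bounds in Theorem~\ref{thm:main} are proved.

\subsection{The feedforward chain is an optimal excitatory network.}
\label{sec:chain}

Consider a chain with $n$ neurons per layer, weights $1/n$ between adjacent layers, and no biases. Let $x_0\in[-1,1]$ be the input to the first layer and $x_l$ the mean activity it evokes in layer $l$. Write $\mu^l$ for the $l$th iterate of $\mu$, and put $G_l=\sum_{j=0}^{l-1}g^{2j}$. Then
\begin{equation}\label{eq:conc}
\P\big(|x_l-\mu^l(x_0)|\ge y\big)\le2\exp(-ny^2/2G_l).
\end{equation}
To see this, let $e_l=x_l-\mu^l(x_0)$. Given $x_l$, the next value is an average of $n$ independent variables in $[-1,1]$ with mean $\mu(x_l)$. Hoeffding's lemma and the bound $|\mu'|\le g$ give
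$\E\cosh(\lambda e_{l+1})\le e^{\lambda^2/2n}\,\E\cosh(\lambda ge_l)$.
Hence $\E\cosh(\lambda e_l)\le e^{\lambda^2G_l/2n}$, and Markov's inequality with $\lambda=ny/G_l$ yields Eq.~\ref{eq:conc}.

\paragraph{Gain below or near one.}
Iterating Eq.~\ref{eq:shape} gives $\mu^l(1)^2\ge g^{2l}/(1+KG_l)$. If $\eps L\le1$, then $G_l\le e^2L$ for $l\le L$. By Eq.~\ref{eq:conc}, the sign of each of $L$ layers is correct with probability at least $0.9$ once $n\ge CL^2\max(1,g^{-2L})$. It therefore suffices that
\[
N\ge CL^3\max(1,g^{-2L}).
\]
For $g<1$ we have $g^{-2L}\le e^{4|\eps|L}$. When $\eps^3N\le-1$, the condition is met by $L=\lfloor c\log(1+|\eps|^3N)/|\eps|\rfloor$. When $-1\le\eps^3N\le z_0$, for any fixed $z_0$, it is met by $L=\lfloor cN^{1/3}\rfloor$ with $c$ depending on $z_0$. Both choices tend to infinity with $N$, uniformly in $g$, so rounding is harmless. This proves every lower bound in Theorem~\ref{thm:main} for $\eps^3N\le z_0$. From now on we may assume that $\eps^3N$ exceeds a large constant.

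\paragraph{Gain above one.}
The map $\mu$ has a unique positive fixed point $a\le1$, and Eq.~\ref{eq:shape} gives $a^2\asymp\eps$. By Eq.~\ref{eq:ratio}, an orbit in $(0,0.95a]$ grows by a factor of at least $1+c\eps$ per step, and an orbit in $[1.05a,1]$ is multiplied by at most $1-c\eps$. The recursion in the proof of Lemma~\ref{lem:amp} also gives $\mu^{\lceil1/\eps\rceil}(1)\le Ca$. Hence there is an integer $T\asymp1/\eps$ such that
\begin{equation}\label{eq:restore}
\mu^l(a/5)\ge0.95a,\qquad\mu^l(1)\le1.05a\qquad(l\ge T).
\end{equation}

Say that a segment of at most $2T$ layers \emph{fails} if its final mean differs from the deterministic orbit of its input by more than $0.05a$. Since $G_{2T}\le C/\eps$, Eq.~\ref{eq:conc} bounds the probability of failure, for any input, by
\begin{equation}\label{eq:eta}
\eta=2e^{-cn\eps^2}.
\end{equation}
In a chain of $J$ segments of length $T$, any given layer therefore has the correct sign with probability at least $1-J\eta$. Taking $n\asymp\eps^{-2}\log(2J)$ achieves lifetime $JT$ with $C\eps^{-3}J\log(2J)$ neurons. We can thus take $J\asymp\eps^3N/\log(1+\eps^3N)$, which matches Eq.~\ref{eq:exc}. For fixed $g>1$, this lower bound is the result of \citet{Toyoizumi2012}.

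\subsection{Inhibition removes the logarithm.}
\label{sec:inh}

The plan is to build logic gates from chain segments, in the manner of \citet{vonNeumann1956}. A few wide, reliable gates encode blocks of input. Many narrow gates store the codewords and correct them, as in \citet{Taylor1968}.

\paragraph{Gates.}
A signal is the mean activity of a layer. It \emph{reads} $+$ if it is at least $a/2$, and reads $-$ if it is at most $-a/2$. A majority gate passes each of three signals through its own segment of $T$ layers and feeds their average to a fourth such segment. Suppose that no segment fails and that two inputs read $+$. By Eq.~\ref{eq:restore}, the average is at least $(0.9+0.9-1.1)a/3>a/5$, whatever the third input is. So the output reads $+$, and symmetrically for $-$. The gate fails with probability at most $4\eta$ for any inputs.

Fixing one input by a bias $\pm1$ gives AND and OR, and three equal inputs give a delay. Consider a circuit of these gates in which nothing fails. If the inputs that read correctly already determine its Boolean value, then its output reads correctly. For the value $+$, replace every input that does not read $+$ by $-$, and check by induction that every gate of Boolean value $+$ reads $+$. The value $-$ is symmetric. To compute non-monotone functions, we carry each bit on two rails, one for the bit and one for its negation. NOT then exchanges the rails.

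\paragraph{Timing.}
We use a machine whose next state is computed by a circuit of constant depth $D$, with all paths padded to that depth. Deeper computations are pipelined over several cycles. One cycle takes $H=2DT\asymp1/\eps$ time steps. Every neuron has a level modulo $H$, every synapse advances the level by one, and input enters at level one. The network therefore runs $H$ interleaved copies of the machine, each receiving every $H$th input.

The clock consists of two rings of $B$ one-cycle delays, one carrying a single $+$ and the other its complement. It is started by setting its neurons to $\pm a$. No other part needs to be initialized. The clock allows selection between two signals, and hence latching, by monotone circuits.

\paragraph{Storage.}
Let $M$ be large, and take $B$ with $C\log M\le B\le\lceil\log^2M\rceil$. We use the following standard property of random regular bipartite graphs \citep{Sipser1996}. There are absolute constants $d$ and $\rho>0$ such that, for all large $B$, some graph with $2B$ positions of degree $d$ and $B$ checks of degree $2d$ has at least $\frac{15}{16}d|S|$ checks adjacent to every set $S$ of at most $\rho B$ positions. Its parity checks define a linear code of dimension at least $B$.

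Each check estimates each of its positions from its other positions. A correction step replaces a position by the majority of its $d$ estimates, separately on each rail. Let $E$ be the set of positions whose rails do not both read correctly, and suppose $|E|\le\rho B/2$. Without failures, errors after the step lie in the set $F$ of positions $p$ with at least $d/2$ checks meeting $E\setminus\{p\}$. We claim that
\begin{equation}\label{eq:correct}
|F|\le|E|/3.
\end{equation}
Otherwise take $F'\subseteq F$ of size $\lfloor|E|/3\rfloor+1$, and put $S=E\cup F'$, so that $|S|\le\rho B$. By expansion, at least $\frac78d|S|$ checks meet $S$ exactly once. So at most $d|S|/8$ edges from $S$ lead to checks that meet $S$ more than once. Each position in $F'$ has at least $d/2$ such edges. Thus $4|F'|\le|E|+|F'|$, a contradiction.

The machine has $Q=\lfloor M/B\rfloor$ registers of $2B$ positions. Once every $B$ cycles, each register selects the content of its predecessor, and the first selects a new codeword. In other cycles each selects its own content. A correction step follows the selection in every cycle. Each position has a private circuit of constant size for these operations, with gates of width $n=\lceil C\eps^{-2}\rceil$. For large $C$, this circuit contains a failure with probability at most $\rho/16$, independently across positions given the previous cycle. By Hoeffding's inequality, more than $\rho B/4$ positions of a register are affected with probability at most $e^{-cB}\le M^{-4}$. Barring this event, Eq.~\ref{eq:correct} preserves the bound $|E|\le\rho B/2$ for every block that entered as a codeword.

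The clock, a shift register that collects $B$ inputs, and a pipelined encoder need $B^{O(1)}$ gates. We give these width $\lceil C\eps^{-2}\log M\rceil$, so that each fails with probability at most $M^{-4}$ per cycle. The two input rails are supplied through weights $v_i=+1$ and $v_i=-1$. The size of the network is at most
\[
C\eps^{-3}\big(QB+B^{O(1)}\log M\big)\le C\eps^{-3}M.
\]

Present $L=QBH$ inputs. A decoder given $r(L)$ simulates the relevant copy, with dummy input, until its last block enters the first register. The copy has then run for at most $2M$ cycles. By a union bound, with probability $1-O(M^{-2})$ each of its registers is within $\rho B/2$ errors of the proper codeword. Repeated noiseless correction recovers the codewords, by Eq.~\ref{eq:correct}. Choosing $M\asymp\eps^3N$ gives $L\asymp M/\eps\asymp\eps^2N$. This completes the proof of Theorem~\ref{thm:main}.

\paragraph{One inhibitory neuron.}
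Fix $\phi$ with $g>1$, and let constants depend on $\phi$. The only negative synapses above supply the second input rail. We now generate that rail inside the network.

Let one neuron receive a signal with weight $1$ and project with weight $-1$ to a wide segment of $2T-1$ layers. If the signal reads $+$, the neuron's activity is at least $\phi(a/4)>0$ with probability at least $\P(\sigma\xi\ge-a/4)>1/2$. Enlarge $T$ so that $\mu^T(\phi(a/4))\ge0.95a$. The segment then reads $-$ with probability at least $1/2+c$, whatever happened before, and symmetrically for the other sign. The majority of $R=\lceil C\log M\rceil$ consecutive uses is thus a NOT gate with error probability at most $M^{-4}$.

This gate is slow, but few negations are needed. \citet{Fischer1975}, building on \citet{Markov1958}, constructed a circuit that negates all of its $B$ inputs using $B^{O(1)}$ AND and OR gates and only $\lceil\log_2(B+1)\rceil$ NOT gates. Take $B=\lceil\log^2M\rceil$. Pipeline this circuit with wide gates and latches, advancing one layer in each period of $B$ cycles. Give each NOT gate its own slot of $R$ cycles in the period. During that slot the clock routes the gate's latched argument to the inhibitory neuron. The answers enter a shift register, and their majority is computed by a monotone sorting circuit of depth $O(R)$ and latched. All negations finish within $O(R\log B)<B$ cycles.

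Both rails of each block now reach the encoder after $B^{O(1)}$ cycles, at a cost of $B^{O(1)}$ further wide gates. The size estimate and the union bound are unchanged. This proves Theorem~\ref{thm:one}.

\subsection{Excitatory networks can do better only for a narrow range of input rates.}
\label{sec:rate}

Eq.~\ref{eq:criterion} demands recall of every sequence, and Section~\ref{sec:exc} used special sequences. The same obstruction appears for random ones. Let the inputs be independent, with $\P(s_t=+1)=p\in(0,1)$. Say that a network \emph{achieves lifetime $L$ at rate $p$} if each $s_k$ can be decoded from $r(L)$ with probability at least $0.9$, conditional on either value of $s_k$. The decoders may depend on $p$.

\begin{theorem}\label{thm:rate}
For any excitatory network and any $L\ge8$, the rates at which it achieves lifetime $L$ lie in a set of Lebesgue measure at most $CN/(L\log L)$. Conversely, fix $\phi$ with $g>1$. For large $N$ and any interval of rates of length $\omega\ge(\log N)^{-1/2}$, some excitatory network achieves a lifetime of at least $c_\phi N/(\omega\log N)$ throughout the interval.
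\end{theorem}

\begin{proof}
In Eq.~\ref{eq:Phi}, take $\tau=1$ and $t_0=J=m=\lfloor L/2\rfloor$, so that $|\Phi|\le CN$. Let $s^{k\pm}$ be $s$ with its $k$th entry set to $\pm1$. Differentiation gives the Margulis--Russo formula
\[
\frac d{dp}\,\E_p\Phi(s)=\sum_{k=1}^L\E_p\big[\Phi(s^{k+})-\Phi(s^{k-})\big],
\]
in which every term is nonnegative. Suppose lifetime $L$ is achieved at rate $p$, and let $k\le m$. The distance between the final laws under $s^{k+}$ and $s^{k-}$ has mean at least $0.8$, so it is at least $1/2$ with probability at least $0.6$. By Lemma~\ref{lem:price}, the derivative at $p$ is at least $0.3\,m\log(m/2)$. Its integral over $[0,1]$ is at most $CN$, which proves the first claim.

For the converse we use the pseudo-complements of \citet{Berkowitz1982}. If a block has exactly $\ell$ positive entries, the negation of an entry equals the monotone function ``at least $\ell$ of the other entries are positive.'' Take $M=\lfloor c_\phi N/(\omega\log N)\rfloor$ and $B=\lceil C\log M\rceil$. Consider all $\ell$ within $10\sqrt B+1$ of $pB$ for some $p$ in the interval. There are $O(\omega\log N)$ of them. For each, build the memory of Section~\ref{sec:inh}, with the second rail computed by this monotone function. For each block, also store the truth values of ``at least $\ell$ entries are positive'' and ``at least $\ell+1$ entries are positive'' in wide latches that shift with the registers. These cost $O(Q\log M)=O(M)$ neurons for each $\ell$. The whole network is excitatory, and has at most $N$ neurons if $c_\phi$ is small.

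Given either value of $s_k$, Chebyshev's inequality puts the count of its block among the chosen $\ell$ with probability at least $0.99$. The decoder finds this count from the latches and reads the corresponding memory, which the block entered as a codeword. The union bound of Section~\ref{sec:inh} still applies, so the decoder succeeds with probability at least $0.99-o(1)$.
\end{proof}

\section{Discussion}

I determined the optimal sequential memory lifetime of noisy saturating neurons, up to constants that depend only on the noise level. The homogeneous chain of \citet{Toyoizumi2012} is optimal among all excitatory networks. Recurrence, skip connections, overlapping assemblies and heterogeneous thresholds improve on it by at most a constant factor. The chain also needs less than the upper bounds allow, since it works at all times, from any initial state, with the sign of a population average as its readout.

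The reason for the logarithm is that excitatory memory traces cannot cancel. A related observation in coding theory is that a monotone code must map some two neighbouring messages to nearby words \citep{Buresh2006}. Lemma~\ref{lem:price} supplies the dynamical statement needed here, namely that a small mean rise in activity cannot remain detectable for long by any decoder. Earlier work showed that networks without negative weights cannot represent all functions \citep{Wang2023}. The present limitation is of a different kind, because recalling a past input is itself a monotone task. Inhibition is needed only to perform it efficiently in noise.

At unit gain, the $\sqrt N$ estimate assumes that the signal keeps its amplitude. In fact the curvature of $\mu$ reduces it to order $L^{-1/2}$ after $L$ layers, while the accumulated noise is of order $\sqrt{L/n}$. A chain therefore needs $n$ of order $L^2$ and $N$ of order $L^3$, and Eq.~\ref{eq:all} shows that no other architecture avoids this cost. A lifetime of order $\sqrt N$ requires $g-1$ to be at least of order $N^{-1/4}$. These statements are asymptotic at fixed $\sigma$. With weak noise and a piecewise-linear $\phi$, the curvature near zero is very small, and the semi-linear estimate can remain useful over a wide range of sizes.

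The network of Section~\ref{sec:inh} shows that the bounds are sharp and is not proposed as a biological circuit. It uses a prepared clock and a nonlinear decoder. All results assume discrete time and independent noise, so they do not address spike-timing jitter in synfire chains. Finally, Theorem~\ref{thm:rate} gives the optimum for every interval of input rates of length at least $(\log N)^{-1/2}$, but not for a single, exactly known rate. There, at fixed $g>1$, the optimal excitatory lifetime lies between orders $N/\sqrt{\log N}$ and $N$, and I have not determined it.

\end{document}
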